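# Learning by Belief Revision: A Short Proof of Universality

Claude

*Autonomous unpublished manuscript*

An agent who learns by revising her beliefs has little freedom. She ranks the possible worlds once, before any observation, and from then on a fixed policy determines her conjectures. An unrestricted learner may respond to each sequence of data in any way at all. One might therefore expect some learning tasks to be open only to the second agent.

Gierasimczuk (2010, Theorems 4.5.14 and 4.5.15) showed that there are none. Conditioning and lexicographic revision are *universal*: with a suitable prior, they identify in the limit from positive data everything that any method can identify (see also Baltag, Gierasimczuk, & Smets, 2011, 2019). The difficulty lies in finding the prior. The original proof chooses a tell-tale set for each world, enlarges these sets along an enumeration, and derives a relation from them. It then excludes cycles of every length by an induction with several cases. This gives a partial order, which must still be extended to a total one. Baltag, Gierasimczuk, & Smets (2016) prove a more general topological theorem, again by constructing a relation and excluding cycles.

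In this paper we replace the construction by a formula and its verification by one inequality. Give each world a positive probability, and *rank a world by the probability that all the facts it contains are true*. Since this prior compares real numbers, it is automatically transitive and total. It is defined without reference to tell-tales or to a learner. Apart from it, we need only Angluin's necessary condition for identifiability, which the original proof also uses and which we prove in full.

**Related Ideas** The definitions below are those of Gierasimczuk (2010), based on Gold (1967). Tell-tales are due to Angluin (1980), and our proof of their existence is the usual diagonal argument (cf. Blum & Blum, 1975). The score we use is the *commonality function* of evidence theory (Shafer, 1976). Summing weights to represent an order is a standard device in utility theory (e.g., Rader, 1963).

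Our limit step is a weighted form of a familiar observation: among finitely many worlds, those that do not include the actual world are eventually all refuted. This observation underlies both the enlarged tell-tales of the original proof and the critical languages of Kleinberg & Mullainathan (2024). Kleinberg & Wei (2025) give a learner for Angluin's theorem that does not need to know the tell-tales. Our contribution is to show that commonality serves as a fixed prior for belief revision. We know of no earlier proof of universality along these lines.

## 1 Iterated Revision

We begin with worlds and data. As in the original theorem, $\mathrm{PROP}$ is an at most countable set of atomic propositions, and no computability is required of learners or priors.

**Definition 1.1.** A *world* is a subset of $\mathrm{PROP}$, and an *epistemic state* is a set $S$ of worlds. For any $X\subseteq\mathrm{PROP}$, finite or infinite, we write
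$$\|X\|=\{u\in S\mid X\subseteq u\}.$$

In particular, for a world $s$, the set $\|s\|$ consists of the worlds in which all the facts of $s$ hold.

**Definition 1.2.** A *data stream* $\varepsilon=(\varepsilon_1,\varepsilon_2,\dots)$ is an infinite sequence of finite, possibly empty, subsets of $\mathrm{PROP}$. A *data sequence* is a finite sequence of such sets. We write $\varepsilon{\restriction}n$ for the first $n$ entries of $\varepsilon$, and $\mathrm{set}(\cdot)$ for the union of the entries of a stream or sequence. We call $\varepsilon$ a *stream for $s$* if it is sound and complete for $s$, that is, if $\mathrm{set}(\varepsilon)=s$.

Since $\mathrm{PROP}$ is at most countable, every world has a stream. Next we describe how the agent responds to data.

**Definition 1.3.** A *prior* on $S$ is a total preorder $\le$, not necessarily well-founded, in which lower worlds are more plausible. Starting from $(S,\le)$, the following policies process a data sequence one entry $\rho$ at a time.

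1. *Conditioning* (`Cond`) deletes the worlds outside $\|\rho\|$ and keeps the order among the rest.
2. *Lexicographic revision* (`Lex`) puts the worlds in $\|\rho\|$ strictly below those outside it and keeps the order within each part.

## 2 Revision-Based Learning Methods

A revision policy becomes a learner when its most plausible worlds are read as its conjecture.

**Definition 2.1.** A *learning method* $L$ assigns a set $L(S,\sigma)\subseteq S$ to each epistemic state $S$ and data sequence $\sigma$. Given a prior on $S$ and a policy $R$, we let $L_R(S,\sigma)$ be the set of least worlds after revision by $\sigma$. This set is empty if no world is least.

**Definition 2.2.** A method $L$ *identifies $S$ in the limit* if, for every $s\in S$ and every stream $\varepsilon$ for $s$, we have $L(S,\varepsilon{\restriction}n)=\{s\}$ for all large $n$. The state $S$ is *identifiable* if some method identifies it in the limit. A policy $R$ is *universal on positive data* if every identifiable $S$ has a prior with which $L_R$ identifies $S$ in the limit.

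On truthful data the two policies make the same conjectures, so we can treat them together.

**Proposition 2.3.** *For any prior $\le$, if $\|\mathrm{set}(\sigma)\|\neq\emptyset$, then*
$$L_{\mathtt{Cond}}(S,\sigma)=L_{\mathtt{Lex}}(S,\sigma)=\min\nolimits_\le\|\mathrm{set}(\sigma)\|.$$

*Proof.* Put $A=\|\mathrm{set}(\sigma)\|$. Conditioning leaves exactly the worlds of $A$, in their prior order.

For `Lex` it suffices to show that, after $\sigma$, the worlds of $A$ are in their prior order and lie strictly below all others. This is trivial for the empty sequence. Suppose it holds for $\sigma$, and revise by a further entry $\rho$. The order within $A\cap\|\rho\|$ does not change. These worlds lie strictly below those outside $\|\rho\|$ by the definition of `Lex`, and strictly below those in $\|\rho\|\setminus A$ by the inductive hypothesis. □

## 3 Convergence

We first record what identifiability says about an epistemic state.

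**Lemma 3.1** (Angluin 1980). *If $S$ is identifiable, then $S$ is at most countable, and every $s\in S$ has a* tell-tale: *a finite $D\subseteq s$ such that no $t\in S$ satisfies $D\subseteq t\subsetneq s$.*

*Proof.* Let $L$ identify $S$. There are only countably many data sequences, and for each $s\in S$ the method outputs $\{s\}$ on one of them. So $S$ is at most countable.

Suppose that $s\in S$ has no tell-tale, and let $\varepsilon$ be a stream for $s$. We build another stream in rounds, using only data from $s$. In round $n$, first append $\varepsilon_n$. The data so far form a finite subset of $s$ that is not a tell-tale, so they lie in some $t\in S$ with $t\subsetneq s$. The current sequence therefore extends to a stream for $t$. Follow that stream until $L$ outputs $\{t\}$, and end the round.

The result contains every $\varepsilon_n$ and only data from $s$, so it is a stream for $s$. But $L$ is wrong at the end of every round. Contradiction. □

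We now define the prior. A nonempty, at most countable set carries a probability measure that is positive at every point. For example, list its elements and give the $k$-th a weight proportional to $3^{-k}$. Any such measure will do.

**Definition 3.2.** Let $\mu$ be a probability measure on the subsets of $S$ with $\mu(\{s\})>0$ for all $s\in S$. The *commonality prior* is the total preorder
$$s\le_\mu t\quad\text{iff}\quad\mu(\|s\|)\ge\mu(\|t\|).$$

**Theorem 3.3.** *Conditioning and lexicographic revision are universal on positive data.*

*Proof.* Let $S$ be identifiable and, without loss of generality, nonempty. By Lemma 3.1 it is at most countable, so it has a commonality prior $\le_\mu$. Fix $s\in S$, a tell-tale $D$ of $s$, and a stream $\varepsilon$ for $s$.

The sets $E_n=\|\mathrm{set}(\varepsilon{\restriction}n)\|$ decrease, and their intersection is $\|s\|$. By countable additivity, $\mu(E_n)\to\mu(\|s\|)$. Hence, for all large $n$,
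$$D\subseteq\mathrm{set}(\varepsilon{\restriction}n)\qquad\text{and}\qquad\mu(E_n)<\mu(\|s\|)+\mu(\{s\}).$$

Take such an $n$ and any $t\in E_n$ other than $s$. Since $t$ contains the data, $\|t\|\subseteq E_n$. Since $t$ contains $D$, we have $t\not\subseteq s$, and so $s\in E_n\setminus\|t\|$. Therefore
$$\mu(\|t\|)\;\le\;\mu(E_n)-\mu(\{s\})\;<\;\mu(\|s\|).\tag{$*$}$$
Thus $\min_{\le_\mu}E_n=\{s\}$, and by Proposition 2.3 both methods output $\{s\}$. □

The proof of universality is now complete. To see the prior at work, consider the state that Gierasimczuk (2010, Proposition 4.5.17) uses to show that well-founded priors do not suffice.

**Example 3.4.** Let $S=\{s_0,s_1,\dots\}$, where $s_n=\{p_k\mid k\ge n\}$. Ranking the worlds by their own probabilities fails, because $s_0$ is never refuted and outweighs all but finitely many $s_n$. However, $\|s_n\|=\{s_0,\dots,s_n\}$. Every commonality prior is therefore the descending chain $s_0>s_1>s_2>\cdots$, which identifies $S$.

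Because the prior does not depend on tell-tales, the same argument gives more: the agent can choose her prior before she is told her epistemic state.

**Corollary 3.5.** *Every nonempty, at most countable set $W$ of worlds carries a single linear order whose restriction to any identifiable $S\subseteq W$ lets both* `Cond` *and* `Lex` *identify $S$ in the limit.*

*Proof.* Define $\|\cdot\|$, $\mu$ and $\le_\mu$ over $W$, with weights proportional to $3^{-k}$. Each weight exceeds the sum of all later ones, so distinct subsets of $W$ have distinct measures. Moreover, for $s,t\in W$, the equality $\|s\|=\|t\|$ implies $s\subseteq t\subseteq s$. Hence $\le_\mu$ is a linear order.

Now let $S\subseteq W$ be identifiable, and let $D$ be a tell-tale of $s\in S$ relative to $S$. On any stream for $s$, the proof of Theorem 3.3 gives $(*)$ for all large $n$ and all $t\in E_n\cap S$ other than $s$. Proposition 2.3, applied to $S$, finishes the argument. □

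For instance, one order on the recursively enumerable languages serves all their identifiable subclasses at once.

## 4 Conclusions and Perspectives

We have proved that conditioning and lexicographic revision are universal on positive data, using an explicit prior. The enlargement of tell-tales, the exclusion of cycles, and the extension to a total order are no longer needed.

Inequality $(*)$ also explains the theorem. As data accumulate, the score of the actual world comes arbitrarily close to the total weight of the surviving worlds. Once a tell-tale has appeared, the score of every surviving rival falls short of that total by at least a fixed amount, the weight of the actual world itself.

The argument makes no claim about effectiveness, since the scores depend on inclusions between possibly infinite worlds. It would be interesting to know for which epistemic states a commonality prior yields a computable learner.

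## References

Angluin, D. (1980). Inductive inference of formal languages from positive data. *Information and Control*, 45(2), 117–135.

Baltag, A., Gierasimczuk, N., & Smets, S. (2011). Belief revision as a truth-tracking process. In *Proceedings of TARK XIII*, 187–190. ACM.

Baltag, A., Gierasimczuk, N., & Smets, S. (2016). On the solvability of inductive problems: A study in epistemic topology. *EPTCS*, 215, 81–98. arXiv:1606.07518.

Baltag, A., Gierasimczuk, N., & Smets, S. (2019). Truth-tracking by belief revision. *Studia Logica*, 107(5), 917–947.

Blum, L., & Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, 28(2), 125–155.

Gierasimczuk, N. (2010). *Knowing One's Limits: Logical Analysis of Inductive Inference*. PhD thesis, University of Amsterdam.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, 10(5), 447–474.

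Kleinberg, J., & Mullainathan, S. (2024). Language generation in the limit. arXiv:2404.06757.

Kleinberg, J., & Wei, F. (2025). Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295.

Rader, T. (1963). The existence of a utility function to represent preferences. *Review of Economic Studies*, 30(3), 229–232.

Shafer, G. (1976). *A Mathematical Theory of Evidence*. Princeton University Press.
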